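\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\mix}{\mathrm{mixed}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short analysis of approximately low-rank recovery from column-wise sketches by reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An approximately low-rank matrix can be estimated by a convex program from a few noisy Gaussian measurements of each column. Lee, Srinivasa, Junge, and Romberg proved a uniform error bound for this estimator by combining entropy estimates on tensor products of Banach spaces with a tail bound for chaos processes. We give a short proof that needs neither. It rests on the fact that the mixed norm of a matrix controls the nuclear norm of every reweighting of its columns. Two choices of weights reduce the problem to the spectral norm of a standard Gaussian matrix. The resulting bound has no logarithmic factors, fails with exponentially small probability, and decays faster when the noise is weak. It is minimax optimal at every noise level when the number of measurements per column is at most half the column length.
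\end{abstract}

\section{Introduction}

We study decentralized sketching, in which an unknown matrix $M_0 \in \R^{d_1 \times d_2}$ is observed through $L$ noisy measurements of each column,
\begin{equation}
\label{eq:model}
y_k = \sqrt{d_2}\, b_k^\top M_0 e_{j_k} + \eta_k, \quad k = 1,\dots,n.
\end{equation}
Here $n = Ld_2$, the index $j_k \in \{1,\dots,d_2\}$ is congruent to $k$ modulo $d_2$, and $e_j$ is the $j$th standard basis vector. Lee, Srinivasa, Junge, and Romberg \cite{lsjr} describe approximately low-rank matrices through the two norms
\[
\|M\|_{1\to2} = \max_j \|Me_j\|_2
\quad\text{and}\quad
\|M\|_\mix = \inf_{UV^\top = M} \|U\|_\F \|V^\top\|_{1\to2}.
\]
For a scale $\alpha > 0$ and a rank parameter $r \geq 1$, their model is the set
\[
K = \{ M \in \R^{d_1\times d_2} : \|M\|_{1\to2} \leq \alpha, \ \|M\|_\mix \leq R \}, \qquad R = \sqrt{r}\,\alpha,
\]
and their estimate $\Phi$ is any solution to
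\begin{equation}
\label{eq:estimator}
\mathop{\mathrm{minimize}}_{M \in K} \ \sum_{k=1}^n \big( y_k - \sqrt{d_2}\, b_k^\top M e_{j_k} \big)^2 .
\end{equation}
Our aim is an elementary proof of their main theorem, which bounds $\|\Phi - M_0\|_\F$ uniformly over $M_0 \in K$.

\subsection{A deterministic bound on estimation error}

We first group the data by column. Let $B_j \in \R^{L\times d_1}$ have rows $b_k^\top$, and let $\xi_j \in \R^L$ have entries $\eta_k/\sqrt{d_2}$, where $k$ runs over the indices with $j_k = j$. Write $\xi_j = \|\xi_j\|_2 u_j$ with a unit vector $u_j$, taken to be the first basis vector if $\xi_j = 0$. Define
\begin{align}
Z &:= \sup_{\|W\|_* \leq 1} \ \sum_{j=1}^{d_2} \left( \sqrt{\frac{2L}{\pi}}\, \|We_j\|_2 - \frac{1}{\sqrt{L}}\, \|B_j W e_j\|_1 \right), \label{eq:Z} \\
G &:= \big[\, B_1^\top u_1, \ \dots, \ B_{d_2}^\top u_{d_2} \,\big] \in \R^{d_1\times d_2}, \label{eq:G}
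\end{align}
where $\|\cdot\|_*$ is the nuclear norm on $\R^{d_1\times d_2}$. Neither $Z$ nor $G$ depends on $M_0$. The next proposition, proved in Section~\ref{sec:weights}, bounds the error in terms of $Z$ and the spectral norm of $G$.

\begin{prop}
\label{prop:det}
For all $(b_k)$ and $\eta = (\eta_k)$, every $M_0 \in K$, and every solution $\Phi$ to \eqref{eq:estimator},
\[
L\, \|\Phi - M_0\|_\F^2 \leq 4\pi \left( R^2 Z^2 + \frac{R\, \|G\|\, \|\eta\|_2}{\sqrt{d_2}} \right).
\]
\end{prop}

\subsection{Statistical analysis of the estimator}

Under the Gaussian model, both $Z$ and $\|G\|$ are at most a constant times $\sqrt{d_1+d_2}$ with high probability. To state the consequence, put
\[
d = d_1 + d_2, \qquad \rho = \frac{r(d_1+d_2)}{Ld_2}, \qquad \nu = \frac{\sigma}{\alpha\sqrt{d_2}},
\]
where $\sigma \geq 0$ is the noise level.

\begin{theorem}
\label{thm:upper}
Let $b_1,\dots,b_n \sim \mathcal{N}(0,I_{d_1})$ and $\eta_1,\dots,\eta_n \sim \mathcal{N}(0,\sigma^2)$ be independent. With probability at least $1 - 3e^{-d} \geq 1 - (d_1+d_2)^{-1}$, simultaneously for all $M_0 \in K$, every solution $\Phi$ to \eqref{eq:estimator} satisfies
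\begin{equation}
\label{eq:new}
\frac{1}{d_2} \|\Phi - M_0\|_\F^2 \leq \alpha^2 \min\big( 4, \ 227\rho + 86\,\nu\sqrt{\rho} \,\big),
\end{equation}
and consequently
\begin{equation}
\label{eq:old}
\frac{1}{d_1d_2} \|\Phi - M_0\|_\F^2 \lesssim \frac{\alpha^2}{d_1} \max\left( 1, \frac{\sigma\sqrt{\log(Ld_2)}}{\alpha\sqrt{d_2}} \right) \sqrt{\frac{r(d_1+d_2)\log^4(d_1+d_2)}{Ld_2}} .
\end{equation}
\end{theorem}

The bound \eqref{eq:old}, with probability $1-(d_1+d_2)^{-1}$, is \cite[Theorem~1.2]{lsjr}. The bound \eqref{eq:new} removes its logarithms and lowers the noise-free term from $\sqrt{\rho}$ to $\rho$. The following theorem shows that no further improvement is possible, beyond constants, when the sketches compress the columns by a factor of two or more. It plays no part in the proof of Theorem~\ref{thm:upper}.

\begin{theorem}
\label{thm:lower}
In the setting of Theorem~\ref{thm:upper}, suppose that $L \leq d_1/2$. Then every estimator $\widehat{M}$ based on $(y_k,b_k)_{k=1}^n$ satisfies
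\[
\sup_{M_0 \in K} \frac{1}{d_2}\, \E \|\widehat{M} - M_0\|_\F^2 \gtrsim \alpha^2 \min\big( 1, \ \rho + \nu\sqrt{\rho} \,\big).
\]
\end{theorem}

\subsection{Summary of contributions and related work}

The only earlier proof of \eqref{eq:old} that we know of is in \cite{lsjr}, which extends the conference paper \cite{sljr}. That proof compares the mixed norm with a projective tensor norm through $2$-summing operators. It then bounds covering numbers by an embedding of $\ell_2$ into $\ell_1$ and Maurey's empirical method. Dudley's inequality and the chaos bound of Krahmer, Mendelson, and Rauhut \cite{kmr} turn this into a two-sided estimate for the sum of squared measurements, and a second chaining argument handles the noise.

We replace all of these steps by two reweightings of the columns of the error matrix. A lower estimate for the measurements suffices, and such an estimate is easy for their $\ell_1$ norm because the absolute value is Lipschitz. However, it controls the sum of the column norms, whereas we need the sum of their squares. We therefore apply it after multiplying each column of the error by its own norm. Multiplying each column by the norm of its noise block instead turns the noise term into an inner product with a standard Gaussian matrix. In both cases the mixed norm bounds the nuclear norm of the reweighted matrix.

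This use of reweighting is our contribution, and the individual ingredients are known. Our bound on $Z$ is the argument of Plan and Vershynin \cite[Lemma~2.1]{pv} applied to a block diagonal matrix. Bounding a quadratic form from below through a Lipschitz function of the measurements is also the idea behind Mendelson's small-ball method \cite{mendelson}. Lemma~\ref{lem:weights} is the easy half of the description of factorization norms as suprema of weighted nuclear norms; see Lee, Shraibman, and \v{S}palek \cite{lss} and Foygel, Srebro, and Salakhutdinov \cite[Theorem~1]{fss}. Comparing the objective values at $\Phi$ and $M_0$ is the usual starting point for least squares, as in \cite{cz,lsjr}.

The same measurement model appears in multi-task regression, where the nuclear norm is the usual regularizer. Maurer and Pontil \cite{mp} bound the excess risk for Lipschitz losses through Rademacher averages. For the squared loss and exactly low-rank matrices, Hamidi and Bayati \cite{hb} use truncation and concentration inequalities for empirical processes and matrix sums, while Boursier, Konobeev, and Flammarion \cite{bkf} use covering arguments. Those results concern other estimators and carry logarithmic factors. For matrix completion with the max norm, a two-term rate of the form \eqref{eq:new} was obtained up to logarithms by Foygel and Srebro \cite{fs}.

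Section~\ref{sec:prelim} states the three textbook facts that we use. Sections~\ref{sec:weights} and~\ref{sec:upper} contain the proof of Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:discussion} comments on the hypotheses.

\section{Notations and preliminaries}
\label{sec:prelim}

The spectral, Frobenius, and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_\F$, and $\|\cdot\|_*$. With $\langle A,W\rangle = \mathrm{tr}(A^\top W)$, we have $\|A\| = \sup_{\|W\|_*\leq1} \langle A,W\rangle$, $\|W\|_\F \leq \|W\|_*$, and $\|UV^\top\|_* \leq \|U\|_\F\|V\|_\F$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and $\lesssim$ and $\gtrsim$ hide absolute constants. A vector or matrix is standard Gaussian if its entries are i.i.d.\ $\mathcal{N}(0,1)$.

\medskip
\noindent\textbf{Gaussian concentration} \cite[Theorem~5.6]{blm}\textbf{:}
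If $g$ is standard Gaussian and $f$ is $1$-Lipschitz for the Euclidean norm, then
\begin{equation}
\label{eq:conc}
\mathbb{P}\big( f(g) > \E f(g) + \sqrt{2t} \,\big) \leq e^{-t}, \quad t > 0.
\end{equation}

\noindent\textbf{Norm of a Gaussian matrix} \cite[Theorem~7.3.1]{vershynin}\textbf{:}
A standard Gaussian matrix $\Gamma \in \R^{d_1\times d_2}$ satisfies
\begin{equation}
\label{eq:norm}
\E\|\Gamma\| \leq \sqrt{d_1} + \sqrt{d_2} \leq \sqrt{2d}.
\end{equation}

\noindent\textbf{Symmetrization and contraction:}
We use these principles \cite[Lemma~6.3 and Theorem~4.12]{lt} in the following form. Appendix~\ref{sec:appendix} recalls the standard proof.

\begin{lemma}
\label{lem:contraction}
Let $b_1,\dots,b_n$ be independent standard Gaussian vectors in $\R^{d_1}$, and let $T \subset (\R^{d_1})^n$ be nonempty and bounded. Then
\[
\E \sup_{t\in T} \sum_{k=1}^n \big( \E|b_k^\top t_k| - |b_k^\top t_k| \big) \leq 2\, \E \sup_{t\in T} \sum_{k=1}^n b_k^\top t_k .
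\]
\end{lemma}

\section{Relation between mixed norm and weighted nuclear norms}
\label{sec:weights}

The upper bound uses only one property of the mixed norm.

\begin{lemma}
\label{lem:weights}
For all $M \in \R^{d_1\times d_2}$ and $s \in \R^{d_2}$, we have $\|M\diag(s)\|_* \leq \|s\|_2 \|M\|_\mix$.
\end{lemma}

\begin{proof}
If $M = UV^\top$, then
$\|M\diag(s)\|_* \leq \|U\|_\F \|V^\top\diag(s)\|_\F \leq \|U\|_\F \|V^\top\|_{1\to2} \|s\|_2$.
Take the infimum over all factorizations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Let $X = \Phi - M_0$, $x_j = Xe_j$, and $Q = (\sum_j \|B_jx_j\|_2^2)^{1/2}$. We may assume that $X \neq 0$. Since $\Phi$ and $M_0$ belong to $K$, Lemma~\ref{lem:weights} gives
\begin{equation}
\label{eq:weights}
\|X\diag(s)\|_* \leq 2R\|s\|_2 \quad \text{for all } s \in \R^{d_2}.
\end{equation}

First choose $s_j = \|x_j\|_2$, so that $\|s\|_2 = \|X\|_\F$. Note that $Z \geq 0$ and that, by homogeneity, the sum in \eqref{eq:Z} is at most $Z\|W\|_*$ for every $W$. Taking $W = X\diag(s)$, we obtain
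\[
\sqrt{\frac{2L}{\pi}}\, \|X\|_\F^2
\leq \sum_j s_j \frac{\|B_jx_j\|_1}{\sqrt{L}} + 2RZ\|X\|_\F
\leq (Q + 2RZ)\, \|X\|_\F .
\]
The second step uses $\|\cdot\|_1 \leq \sqrt{L}\,\|\cdot\|_2$ on $\R^L$ and the Cauchy--Schwarz inequality over $j$. Dividing by $\|X\|_\F$ and squaring yields
\begin{equation}
\label{eq:signal}
L\|X\|_\F^2 \leq \pi\,( Q^2 + 4R^2Z^2 ).
\end{equation}

Next choose $s_j = \|\xi_j\|_2$, so that $\|s\|_2 = \|\eta\|_2/\sqrt{d_2}$. The objective in \eqref{eq:estimator} is no larger at $\Phi$ than at $M_0$, which means that $\sum_j \|\xi_j - B_jx_j\|_2^2 \leq \sum_j \|\xi_j\|_2^2$. Expanding the squares and using \eqref{eq:weights} again, we get
\[
Q^2 \leq 2\sum_j \langle B_j^\top u_j, s_jx_j \rangle = 2\,\langle G, X\diag(s) \rangle \leq \frac{4R\,\|G\|\,\|\eta\|_2}{\sqrt{d_2}} .
\]
Substituting this into \eqref{eq:signal} proves the proposition.
\end{proof}

\section{Estimation error upper bound}
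\label{sec:upper}

It remains to bound $Z$ and $\|G\|$.

\begin{lemma}
\label{lem:tails}
Let $b_1,\dots,b_n$ be independent standard Gaussian vectors, and let $\eta$ be independent of them. With probability at least $1-2e^{-d}$,
\[
Z \leq 3\sqrt{2d} \quad\text{and}\quad \|G\| \leq 2\sqrt{2d}.
\]
\end{lemma}

\begin{proof}
Since $\E|b_k^\top x| = \sqrt{2/\pi}\,\|x\|_2$ and each column is measured $L$ times,
\[
Z = \sup_{\|W\|_*\leq1} \frac{1}{\sqrt{L}} \sum_{k=1}^n \big( \E|b_k^\top We_{j_k}| - |b_k^\top We_{j_k}| \big).
\]
The matrix $\Gamma = L^{-1/2}\sum_k b_ke_{j_k}^\top$ is standard Gaussian. Hence Lemma~\ref{lem:contraction} and \eqref{eq:norm} give
\[
\E Z \leq 2\,\E\sup_{\|W\|_*\leq1} \langle \Gamma,W\rangle = 2\,\E\|\Gamma\| \leq 2\sqrt{2d}.
\]
Replacing $(B_j)$ by $(B_j')$ changes the sum in \eqref{eq:Z} by at most
\[
\sum_j \|(B_j - B_j')We_j\|_2 \leq \Big( \sum_j \|B_j - B_j'\|_\F^2 \Big)^{1/2} \|W\|_\F ,
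\]
and $\|W\|_\F \leq 1$. So $Z$ is a $1$-Lipschitz function of $(b_k)$, and \eqref{eq:conc} shows that $\mathbb{P}(Z > 3\sqrt{2d}) \leq e^{-d}$.

Conditionally on $\eta$, the $u_j$ are fixed unit vectors, so the matrix $G$ in \eqref{eq:G} is standard Gaussian. The spectral norm is $1$-Lipschitz, and therefore \eqref{eq:conc} and \eqref{eq:norm} give $\mathbb{P}(\|G\| > 2\sqrt{2d}) \leq e^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every column of $\Phi - M_0$ has norm at most $2\alpha$, so $\|\Phi - M_0\|_\F^2/d_2 \leq 4\alpha^2$ always holds. This proves both \eqref{eq:new} and \eqref{eq:old} when $\rho \geq 1$.

Suppose that $\rho < 1$, so that $n > d \geq 2$. On the event of Lemma~\ref{lem:tails}, dividing the inequality of Proposition~\ref{prop:det} by $n = Ld_2$ gives, for all $M_0 \in K$,
\begin{equation}
\label{eq:anynoise}
\frac{1}{d_2}\|\Phi - M_0\|_\F^2 \leq 72\pi\,\alpha^2\rho + 8\sqrt{2}\,\pi\,\alpha\sqrt{\rho}\; \frac{\|\eta\|_2}{\sqrt{nd_2}} .
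\end{equation}
By \eqref{eq:conc}, we have $\|\eta\|_2 \leq \sigma(\sqrt{n} + \sqrt{2d}) \leq (1+\sqrt{2})\sigma\sqrt{n}$ with probability at least $1-e^{-d}$. Since $72\pi < 227$ and $8\pi(2+\sqrt{2}) < 86$, this proves \eqref{eq:new}. The total failure probability is at most $3e^{-d}$, which is less than $1/d$ for $d \geq 2$. Finally, \eqref{eq:new} implies \eqref{eq:old} because $\rho \leq \sqrt{\rho}$ and $\log n \geq \log d \geq \log 2$.
\end{proof}

\section{Information-theoretic lower bound}
\label{sec:lower}

To prove Theorem~\ref{thm:lower}, we use matrices built from a repeated block, as in \cite{cz} and \cite[Section~7]{lsjr}. We give the block a continuous prior, so that the argument also covers $\sigma = 0$. The tool is the following instance of the van Trees inequality \cite{gl}.

\begin{lemma}
\label{lem:vantrees}
Let $z \in [-1,1]^p$ have density $f(z) = \prod_i \cos^2(\pi z_i/2)$. Let $y = Hz + \eta$, where $H \in \R^{n\times p}$ is fixed and $\eta \sim \mathcal{N}(0,\sigma^2I_n)$ is independent of $z$. If $\sigma > 0$, then every estimator $\hat z = \hat z(y)$ and every unit vector $v$ satisfy
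\[
\E\langle \hat z - z, v\rangle^2 \geq \big( \pi^2 + \|Hv\|_2^2/\sigma^2 \big)^{-1}.
\]
If $\sigma = 0$ and $Hv = 0$, then the inequality holds with right-hand side $\pi^{-2}$.
\end{lemma}

\begin{proof}
We may assume that the left-hand side is finite. For $\sigma > 0$, the derivative of the log-density of $(z,y)$ with respect to $z$ in the direction $v$ is $S = \partial_v\log f(z) + \langle\eta,Hv\rangle/\sigma^2$. The variables $\partial_i\log f(z) = -\pi\tan(\pi z_i/2)$ are independent and centered with variance $\pi^2$, so $\E S^2 = \pi^2 + \|Hv\|_2^2/\sigma^2$. Since $f$ vanishes on the boundary of the cube, integration by parts along lines parallel to $v$, with $y$ fixed, gives $\E[\langle\hat z - z,v\rangle S] = 1$. If $\sigma = 0$ and $Hv = 0$, then $\hat z(Hz)$ is constant on these lines, and the same identity holds with $S = \partial_v\log f(z)$. The Cauchy--Schwarz inequality finishes the proof in both cases.
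\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D = d_1\vee d_2$ and, with the convention $1/0 = \infty$, put
\[
m_0 = \frac{2n}{D} \wedge \frac{1}{\nu}\sqrt{\frac{rn}{D}}, \quad
m = \lceil m_0\rceil, \quad
p = mD, \quad
q = \left\lfloor \frac{d_1\wedge d_2}{m} \right\rfloor, \quad
a^2 = \frac{\alpha^2}{d_1}\Big( 1\wedge\frac{r}{m} \Big).
\]
Since $2n \leq d_1d_2$, we have $1 \leq m \leq d_1\wedge d_2$ and hence $d_1d_2/2 \leq pq \leq d_1d_2$.

For $z \in \R^p$, define $M(z) \in \R^{d_1\times d_2}$ as follows. If $d_1 \leq d_2$, arrange $az$ as an $m\times d_2$ block and stack $q$ copies. Otherwise, arrange it as a $d_1\times m$ block and place $q$ copies side by side. Set the remaining entries to zero. Then $M(z)$ has rank at most $m$, and $\|M(z)\|_\F^2 = a^2q\|z\|_2^2$. For $z \in [-1,1]^p$, its columns have norm at most $a\sqrt{d_1} \leq \alpha$. The factorization $M(z) = U(U^\top M(z))$, with $U$ an orthonormal basis of the column space, gives $\|M(z)\|_\mix \leq a\sqrt{md_1} \leq R$. Thus $M(z) \in K$.

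Let $M_0 = M(z)$, where $z$ has the density in Lemma~\ref{lem:vantrees}. Orthogonal projection onto the range of $M(\cdot)$ does not increase the error, so we may assume that $\widehat{M} = M(\hat z)$. The data are $y = Hz + \eta$, where $H \in \R^{n\times p}$ depends only on $(b_k)$. We apply Lemma~\ref{lem:vantrees} conditionally on $(b_k)$, in two cases.

If $m \geq 2n/D$, then $\dim\ker H \geq p - n \geq p/2$. Summing over an orthonormal basis of $\ker H$ gives $\E\|\hat z - z\|_2^2 \geq p/(2\pi^2)$. Otherwise $\sigma > 0$ and $m^2 \geq rn/(\nu^2D)$. Each standard basis vector $v$ of $\R^p$ then satisfies
\[
\E\|Hv\|_2^2 = n\|M(v)\|_\F^2 = na^2q \leq \frac{n\alpha^2rd_2}{m^2D} \leq \sigma^2 ,
\]
and Jensen's inequality gives $\E\|\hat z - z\|_2^2 \geq p/(\pi^2+1)$. In either case,
\[
\frac{1}{d_2}\,\E\|\widehat{M} - M_0\|_\F^2 \geq \frac{a^2pq}{2\pi^2d_2} \geq \frac{\alpha^2}{4\pi^2}\Big( 1\wedge\frac{r}{m} \Big) \geq \frac{\alpha^2}{4\pi^2}\Big( 1\wedge\frac{r}{2m_0} \Big),
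\]
where the last step uses $m \leq 1\vee 2m_0$ and $r \geq 1$. Since $D \geq d/2$, we have $r/m_0 \geq (\rho/4)\vee(\nu\sqrt{\rho/2})$. The worst-case risk is at least this average risk, and the theorem follows.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For $L \leq d_1/2$, the two theorems show that \eqref{eq:estimator} attains the minimax risk over $K$ up to an absolute constant. Indeed, the exceptional event in Theorem~\ref{thm:upper} adds at most $12\alpha^2e^{-d}$ to the expected error per column, and $e^{-d} \leq 8/d \leq \rho$ in this range.

The proof of the upper bound uses fewer hypotheses than the theorem states. Inequality \eqref{eq:anynoise} holds for all $\rho$, with probability at least $1-2e^{-d}$, for any noise vector that is independent of $(b_k)$. The noise entries need not be Gaussian, centered, or independent of each other. The constraint $\|M\|_{1\to2} \leq \alpha$ was needed only for the trivial bound $4\alpha^2$, so \eqref{eq:anynoise} also holds for least squares over the whole mixed-norm ball of radius $R$. On the other hand, the argument relies on the sketching vectors being Gaussian. It does not recover the entropy estimates of \cite{lsjr}, which that paper also applies to matrix completion.

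\appendix

\section{Proof of Lemma~\ref{lem:contraction}}
\label{sec:appendix}

Let $(b_k')$ be an independent copy of $(b_k)$, and let $(\epsilon_k)$ be independent uniform signs, independent of both. By Jensen's inequality and the exchangeability of $b_k$ and $b_k'$, the left-hand side in the lemma is at most
\[
\E\sup_{t\in T} \sum_k \epsilon_k \big( |(b_k')^\top t_k| - |b_k^\top t_k| \big) \leq 2\,\E\sup_{t\in T} \sum_k \epsilon_k |b_k^\top t_k| .
\]
For bounded functions $h,x : T\to\R$ and a single uniform sign $\epsilon$,
\begin{align*}
2\,\E\sup_t \big( h(t) + \epsilon|x(t)| \big)
&= \sup_{t,t'} \big( h(t) + h(t') + |x(t)| - |x(t')| \big) \\
&\leq \sup_{t,t'} \big( h(t) + h(t') + |x(t) - x(t')| \big)
= 2\,\E\sup_t \big( h(t) + \epsilon x(t) \big).
\end{align*}
The last equality holds because symmetry in $t$ and $t'$ allows the absolute value to be dropped. Apply this to $\epsilon_1,\dots,\epsilon_n$ in turn, each time conditioning on all other variables, to replace every $|b_k^\top t_k|$ by $b_k^\top t_k$. The lemma follows since $(\epsilon_kb_k)$ has the same distribution as $(b_k)$. \qed

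\begin{thebibliography}{99}

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{bkf}
E.~Boursier, M.~Konobeev, and N.~Flammarion.
Trace norm regularization for multi-task learning with scarce data.
In \emph{Conference on Learning Theory}, 2022. arXiv:2202.06742.

\bibitem{cz}
T.~T. Cai and W.-X. Zhou.
Matrix completion via max-norm constrained optimization.
\emph{Electronic Journal of Statistics}, 10(1):1493--1525, 2016.

\bibitem{fs}
R.~Foygel and N.~Srebro.
Concentration-based guarantees for low-rank matrix reconstruction.
In \emph{Conference on Learning Theory}, pages 315--340, 2011.

\bibitem{fss}
R.~Foygel, N.~Srebro, and R.~Salakhutdinov.
Matrix reconstruction with the local max norm.
In \emph{Advances in Neural Information Processing Systems}, 2012. arXiv:1210.5196.

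\bibitem{gl}
R.~D. Gill and B.~Y. Levit.
Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound.
\emph{Bernoulli}, 1:59--79, 1995.

\bibitem{hb}
N.~Hamidi and M.~Bayati.
On low-rank trace regression under general sampling distribution.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:1904.08576.

\bibitem{kmr}
F.~Krahmer, S.~Mendelson, and H.~Rauhut.
Suprema of chaos processes and the restricted isometry property.
\emph{Communications on Pure and Applied Mathematics}, 67(11):1877--1904, 2014.

\bibitem{lt}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{lsjr}
K.~Lee, R.~S. Srinivasa, M.~Junge, and J.~Romberg.
Approximately low-rank recovery from noisy and local measurements by convex program.
\emph{Information and Inference: A Journal of the IMA}, 2023. arXiv:2110.15205.

\bibitem{lss}
T.~Lee, A.~Shraibman, and R.~\v{S}palek.
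A direct product theorem for discrepancy.
In \emph{IEEE Conference on Computational Complexity}, 2008.

\bibitem{mp}
A.~Maurer and M.~Pontil.
Excess risk bounds for multitask learning with trace norm regularization.
In \emph{Conference on Learning Theory}, 2013. arXiv:1212.1496.

\bibitem{mendelson}
S.~Mendelson.
Learning without concentration.
\emph{Journal of the ACM}, 62(3), 2015.

\bibitem{pv}
Y.~Plan and R.~Vershynin.
Dimension reduction by random hyperplane tessellations.
\emph{Discrete \& Computational Geometry}, 51:438--461, 2014. arXiv:1111.4452.

\bibitem{sljr}
R.~S. Srinivasa, K.~Lee, M.~Junge, and J.~Romberg.
Decentralized sketching of low rank matrices.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
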